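# Glycemic Capacity: Exact Minimax Time in Range for the Bergman Model under Explicit Feasibility Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much time in range can an artificial pancreas guarantee if meals are unannounced, insulin sensitivity is unknown, and hypoglycemia is forbidden? For the Bergman model, under explicit feasibility conditions, the answer is exactly $(1-m/D^*)^+$. Here $m$ bounds the long-run mean meal rate, and the capacity $D^*$ comes from one scalar equation. The answer is zero if $D^*\le0$. The upper bound covers every deterministic causal controller, including predictive and learning controllers, and closed-form insulin-on-board rules approach it arbitrarily closely. Patients are assumed to share their zero-insulin glucose dynamics. For the range 70–180 mg/dL, the conditions hold if sensitivity is uncertain by a factor of at least three, the kinetic rates are known, the pump is adequate, and glucose production obeys a mild bound. The guarantee extends to any number of absorption compartments and to sensor delay, where we bracket the optimum but do not determine it.

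**Keywords:** Artificial Pancreas; Time in Range; Fundamental Limits; Parametric Uncertainty; Insulin on Board; Formal Guarantees

## 1. Introduction

Automated insulin delivery is judged by time in range (TIR), the fraction of time that glucose spends in 70–180 mg/dL. The consensus target is 70%, with very little hypoglycemia [2].

Singh, Das, Basu and Jagtap [1] seek one closed-form controller that is provably safe for a whole family of patients. They give sufficient conditions for their Glycemic Safety Tube Controller to keep the Bergman model [3] in range, assuming bounded meal rates and bounded state-estimation errors. They then compare its simulated TIR with that of predictive controllers, including under a threefold error in insulin sensitivity.

That comparison raises three questions. What can be guaranteed when meals are too large for glucose to stay in range? How much does patient independence cost? Could a more elaborate controller do better than a closed-form one?

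The closest known limits are due to Goodwin et al. [4] and Townsend et al. [5–7]. They relate the glucose peak to the glucose minimum for a given patient and a given meal. Regev and Regev [8] study the limits of one dosing rule, the sliding scale. Robust predictive controllers [9, 10] account for uncertainty but do not bound what other controllers can achieve. Exact limits over all feedback laws are known for some scalar adaptive problems [11, 12]. We know of no such result for TIR.

The contributions are as follows.

- **A guarantee.** A threshold rule prevents hypoglycemia for all meals and comes arbitrarily close to TIR $1-m/D^*$ when $D^*>0$. It needs no state observer and allows kinetics of any order under a log-concave envelope. Besides an adequate pump, it requires one inequality, which is automatic in the clinical range under threefold uncertainty.
- **A matching limit.** For Bergman families satisfying one of two explicit conditions, no deterministic causal hypoglycemia-free controller does better.
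- **Smaller uncertainty.** With known kinetic rates, a large pump and a different feasibility condition, a second rule gives the same guarantee. In our numerical example the two rules cover every level of uncertainty, including none.

Insulin-on-board limits and pump suspension are established devices [13, 14]. Certifying safety by a backup trajectory [15] and bounding averages by a storage function [16] are standard methods. What is new is the exact value and the optimality of such rules.

## 2. System Description and Problem Formulation

### 2.1 System Model

Let $[L,H]$ be the target range, with $0<L<H$. Absolute glucose $G$ and insulin action $X$ satisfy

$$\dot G=E-(S+X)G+D,\qquad X(t)=(K*u)(t)=\int_0^\infty K(s)u(t-s)\,ds. \tag{1}$$

The infusion satisfies $0\le u\le\bar u<\infty$ and vanishes for $t<0$. The value $G(0)\in[L,H]$ is fixed. Production $E$ and zero-insulin clearance $S\ge0$ are common to all patients, and

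$$X_L:=E/L-S>0.$$

A patient is an integrable kernel $K\ge0$. Its sensitivity and insulin-on-board curve are

$$\theta_K=\int_0^\infty K,\qquad B_K(s)=\frac1{\theta_K}\int_s^\infty K.$$

**Assumption 1.** The family $\mathcal K$ contains patients $\overline K$ and $\underline K$, with sensitivities $\bar\theta$ and $\underline\theta>0$, such that every $K\in\mathcal K$ satisfies

$$K\le\overline K,\qquad \theta_K\ge\underline\theta,\qquad B_K\le B:=B_{\overline K}.$$

The curve $B$ is positive and log-concave.

Write $\rho=\bar\theta/\underline\theta$ for the sensitivity spread and $T=\int_0^\infty B<\infty$.

A *Bergman family* consists of the kernels

$$K(t)=\frac{P_3}{V_I}\int_0^t e^{-P_2s-n(t-s)}\,ds,$$

where $V_I$ is fixed and $(P_2,P_3,n)$ ranges over a compact box of positive values. This is the model of [1] in absolute variables, with $E=S_GG_b$ and $S=S_G-P_3I_b/P_2$ held common. The family has *known kinetics* if only $P_3$ varies.

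Assumption 1 holds with $\overline K$ at the corner $(\underline P_2,\overline P_3,\underline n)$. Indeed, $B_K$ is the tail of a sum of two independent exponential variables, and convolutions and tails preserve log-concavity [17].

**Assumption 2.** A meal is any measurable, locally bounded $D\ge0$. For $m>0$, it belongs to $\mathcal D_m$ if $\limsup_{t\to\infty}t^{-1}\int_0^tD\le m$.

### 2.2 Control Objective

A *controller* is a deterministic causal map from glucose records to infusions, such that the closed loop has exactly one solution on each interval $[0,t]$ for every patient and meal. It is *safe* if $G\ge L$ at all times for every patient and meal.

**Problem 2.1.** Determine

$$\mathrm{TIR}^*(m)=\sup_{\text{safe controllers}}\ \inf_{K\in\mathcal K,\ D\in\mathcal D_m}\ \liminf_{t\to\infty}\frac{|\{s\in[0,t]:L\le G(s)\le H\}|}{t}.$$

### 2.3 Pump Shutoff and Glycemic Capacity

From its own infusion record, a controller can compute

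$$\bar X=\overline K*u,\qquad W=\bar\theta\,B*u,\qquad\text{so that}\quad \dot W=\bar\theta u-\bar X.$$

Thus $W$ is insulin on board, measured as the action still to come in the most sensitive patient.

The *shutoff at $t_0$ from level $y_0$* sets $u=0$ after $t_0$ and solves

$$\dot y=E-(S+\bar X)y,\qquad y(t_0)=y_0.$$

Along it,

$$\frac{d}{dt}\Big[(y-L)e^{\int_{t_0}^t(S+\bar X)}\Big]=-L(\bar X-X_L)\,e^{\int_{t_0}^t(S+\bar X)}. \tag{2}$$

If a steady infusion with action $A$ is stopped, the action $s$ time units later is $AB(s)$. By (2), the resulting shutoff from $H$ stays at or above $L$ exactly when $A\le X^*$, where $X^*>X_L$ is the unique root of

$$\int_0^\infty\big(X^*B(s)-X_L\big)^+\exp\Big(Ss+X^*\!\int_0^sB\Big)\,ds=\frac HL-1. \tag{3}$$

This root is continuous and increasing in $H$. Define

$$u^*=\frac{X^*}{\bar\theta},\qquad c=\frac{HX^*}{\rho},\qquad G_*=\frac{E}{S+X^*/\rho},\qquad D^*=\Big(S+\frac{X^*}{\rho}\Big)H-E. \tag{4}$$

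We call $D^*$ the *glycemic capacity*. It is the meal rate that the least sensitive patient clears at level $H$, on the largest steady infusion that the most sensitive patient could safely stop. Note that $D^*>0$ exactly when $G_*<H$. Set

$$\Theta(m)=(1-m/D^*)^+\ \text{ if }D^*>0,\qquad \Theta(m)=0\ \text{ otherwise}.$$

Let $g(s)$ be the shutoff from $H$ with action $X^*B(s)$. It decreases strictly to $L$ at a finite time $\tau$. We redefine $g(s)=L$ for $s>\tau$. Put

$$q=X^*T-W,\qquad Q(s)=X^*\!\int_0^sB,\qquad \chi(Q(s))=X^*B(s),\qquad \chi(X^*T)=0.$$

Since $\chi'(Q(s))=B'(s)/B(s)$, the function $\chi$ is nonincreasing and concave. For $\ell\in[L,H)$, let $s_\ell\le\tau$ solve $g(s_\ell)=\ell$, and define

$$\beta(\ell)=\frac{\max\{Q(s_\ell),\ \ln(H/\ell)\}}{1-\ell/H}. \tag{5}$$

For a Bergman family, let $a\le b$ be the two rates of $\overline K$, so that $T=1/a+1/b$. With $J=\bar X+\dot{\bar X}/b$,

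$$\dot J=a(\bar\theta u-J),\qquad \dot{\bar X}=b(J-\bar X)=abW-(a+b)\bar X,\qquad W=\frac Ja+\frac{\bar X}b. \tag{6}$$

## 3. Control Design

Both laws assume $D^*>0$ and have an accuracy parameter $\varepsilon\in(0,1)$. Neither uses $m$ or the individual patient's kernel. They use the one-sided saturation $\Psi(s)=\min\{1,s^+\}$, a Lipschitz version of the transformation in [1].

### 3.1 Law A: Threshold and Dose Reduction

Let $y_\varepsilon$ solve

$$\dot y_\varepsilon=E-\big(S+(1-\varepsilon)X^*/\rho+X^*B(s)\big)y_\varepsilon,\qquad y_\varepsilon(0)=L.$$

Its limit exceeds $G_*$. Choose $\eta\in(0,\varepsilon cT/2]$ and $T_d>0$ such that $y_\varepsilon(s)>G_*+2\eta$ for all $s\ge T_d$.

The law accepts any continuous reading $Y$ with $G-\eta\le Y\le G$. For Problem 2.1, take $Y=G$. Set

$$u=k\,\Psi\!\left(\frac{Y-\max\{G_*,\ H(1-q/\rho)\}}{\eta}\right). \tag{7}$$

Here $k=k_j=(1-\varepsilon)^{j+1}u^*$ on $[t_j,t_{j+1})$. We take $t_0=0$, and $t_{j+1}$ is the first time $t\ge t_j+T_d$, if any, at which $Y(t)\le G_*+\eta$.

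The pump therefore runs when glucose exceeds a threshold that rises with insulin on board. Low readings reduce the dose.

### 3.2 Law B: Rapid Refill

For a Bergman family with known kinetics, put $x=(1-G/H)^+$ and $\eta=2\varepsilon X^*$. Set

$$u=\bar u\,\Psi\!\left(\frac{X^*-J-a\beta(L)x}{\eta}\right). \tag{8}$$

This law uses spare pump capacity to restore $J$ quickly after a suspension.

### 3.3 Feasibility Conditions

**1. Conditions for the guarantee.**

$$\beta(\max\{L,G_*\})\le\rho, \tag{FC1a}$$

$$E-SL<(1-\alpha)c,\qquad \alpha:=\frac{\max\{X^*,a\beta(L)\}}{\rho b}. \tag{FC1b}$$

*Interpretation.* (FC1a) places the threshold of Law A where stopping the pump is safe. (FC1b) makes insulin action recover quickly enough under Law B that short meals gain nothing over sustained ones.

**2. Conditions for the limit.**

$$E\le SH, \tag{FC2a}$$

$$\frac EH\le a+b-2\sqrt{\frac{ab}{\rho\gamma}},\qquad \gamma:=1-\frac{E/H-S}{X^*}. \tag{FC2b}$$

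Here $\gamma\ge1-L/H$, because $E/H-S\le(L/H)X_L$.

*Interpretation.* A controller might let glucose rise on purpose, to make a larger dose safe. Under (FC2a), glucose cannot exceed $H$ without a meal. Under (FC2b), the maneuver gains nothing.

### 3.4 Main Result

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $m>0$.

**(i) Guarantee.** Suppose $D^*>0$ and one of the following holds:

- (FC1a) holds, $\bar u\ge u^*$, and Law A is used.
- The family is Bergman with known kinetics, (FC1b) holds, $\bar u$ exceeds a finite threshold independent of $\varepsilon$, and Law B is used.

Then the law is safe. Moreover, there is a constant $C_\varepsilon$ such that, for every patient, every meal and every $t$,

$$D^*\,|\{s\in[0,t]:G(s)>H\}|\le\int_0^tD+2\varepsilon ct+C_\varepsilon. \tag{9}$$

Consequently $\mathrm{TIR}^*(m)\ge\Theta(m)$.

**(ii) Limit.** Suppose the family is Bergman, and either (FC2a) holds, or the kinetics are known and (FC2b) holds. Then $\mathrm{TIR}^*(m)\le\Theta(m)$ for every $\bar u$.

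When both parts apply, $\mathrm{TIR}^*(m)=(1-m/D^*)^+$.

**Proof.** Stages I–III prove (i), and Stages IV–V prove (ii). Differential inequalities hold almost everywhere. Both laws give well-posed closed loops, since between the separated times $t_j$ these are Volterra equations with locally Lipschitz nonlinearities and bounded input.

#### Stage I: A safety criterion

Let $G_0<H$, $\ell=\max\{L,G_0\}$ and $\beta\ge\beta(\ell)$. We show that a trajectory satisfies $G\ge L$ if it has two properties:

- **(P1)** Along the shutoff at any $t_0$, for all $s\ge0$, both $\bar X(t_0+s)\le X^*B(s)$ and $\bar X(t_0+s)\le\chi(q(t_0+s))$.
- **(P2)** $u(t)=0$ unless $G(t)\ge\max\{G_0,H(1-q(t)/\beta)\}$.

**The threshold dominates the reference curve.** Put $\omega(q)=\max\{\ell,H(1-q/\beta)\}$. We claim that

$$\omega(q)e^q\ge g(s)e^{Q(s)}\quad\text{whenever } Q(s)\le q<X^*T. \tag{10}$$

Let $\bar q=\beta(1-\ell/H)$. The function $\omega(q)e^q$ is log-concave on $[0,\bar q]$, with endpoint values $H$ and $\ell e^{\bar q}\ge H$. It increases afterwards. Hence $\omega(q)e^q\ge H$ for all $q\ge0$.

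The logarithmic derivative of $ge^Q$ is $E/g-S$ before $\tau$ and is positive afterwards. So $ge^Q$ decreases from $H$ until the first time $s_1$ at which $E\ge Sg$, and then increases. It therefore suffices to show that $g(s)\le\omega(Q(s))$ for all $s$.

This holds for $s\le s_1$, where $ge^Q\le H$, and for $s\ge s_\ell$, where $g\le\ell$. In between, use $q=Q(s)$ as the variable:

$$\frac{dg}{dq}=-g+\frac{E-Sg}{\chi(q)}. \tag{11}$$

The right side is nondecreasing there, so $g$ is convex in $q$. The function $\omega$ is affine there, since $Q(s_\ell)\le\bar q$. The inequality at the two endpoints thus extends to the interval, proving (10).

**A shutoff from $y_0\ge\omega(q(t_0))$ stays at or above $L$.** This is clear if $W(t_0)=0$. Otherwise $W$ stays positive, and integrating the first bound of (P1) over $[\sigma,\infty)$ gives $q(t_0+\sigma)\ge Q(\sigma)$.

Define $r(\sigma)\ge\sigma$ by $Q(r(\sigma))=q(t_0+\sigma)$. The second bound of (P1) gives $\dot r=\bar X/\chi(q)\le1$. Fix $t\ge0$ and put $s=r(t)-t\ge0$. Then $q(t_0+\sigma)\ge Q(s+\sigma)$ for $\sigma\in[0,t]$, with equality at $\sigma=t$. Variation of constants and (10) give

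$$\begin{aligned}
y(t_0+t)\,e^{St+Q(s+t)}
&=y_0e^{q(t_0)}+E\int_0^te^{S\sigma+q(t_0+\sigma)}\,d\sigma\\
&\ge g(s)e^{Q(s)}+E\int_0^te^{S\sigma+Q(s+\sigma)}\,d\sigma\\
&\ge Le^{St+Q(s+t)}.
\end{aligned}$$

The last step says that the fasting solution from $g(s)$ with action $X^*B(s+\cdot)$ stays at or above $L$. For $s\le\tau$ this is the definition of $X^*$. For $s>\tau$ the action is at most $X_L$.

**The actual trajectory stays at or above $L$.** Let $\mathcal A$ be the closed set consisting of $0$ and the times at which the inequality in (P2) holds. For $t_0\in\mathcal A$, the shutoff from $\max\{G(t_0),L\}$ stays at or above $L$. Two facts follow:

- The shutoff from $G(t_0)$ stays at or above $\min\{G(t_0),L\}$, because the distance between two solutions cannot grow.
- If $G(t_0)\le L$, then $\bar X(t_0)\le X_L$.

Suppose $G$ first reaches some $L'<L$ at time $t_1$. If $t_1\notin\mathcal A$, let $t_0$ be the last earlier point of $\mathcal A$. The pump is off on $(t_0,t_1]$, while $X\le\bar X$ and $D\ge0$. The first fact gives $G(t_1)\ge\min\{G(t_0),L\}>L'$, a contradiction.

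If $t_1\in\mathcal A$, the second fact gives $E-(S+\bar X)G>0$ near $t_1$. Then $G$ is increasing there, again a contradiction.

#### Stage II: Law A

**Safety.** (P2) holds with $G_0=G_*$ and $\beta=\rho$, which (FC1a) permits. The first bound of (P1) follows from $u\le u^*$.

For the second bound, take any input with values in $[0,u^*]$ and any time $t$ with $W(t)>0$. Put $w(\sigma)=u(t-\sigma)/u^*$ and choose $r$ with $Q(r)=q(t)$. This means $\int_0^\infty(w-\mathbf 1_{\sigma>r})B=0$. The rate $h=-B'/B$ is nondecreasing, so

$$\bar X-\chi(q)=X^*\!\int_0^\infty\big(w(\sigma)-\mathbf 1_{\sigma>r}\big)\big(h(\sigma)-h(r)\big)B(\sigma)\,d\sigma\le0.$$

If $W(t)=0$, both $\bar X$ and $\chi(q)$ vanish. Stage I now gives safety.

**The dose is never reduced too far.** For $t\ge t_j$ we have $X(t)\le\theta_Kk_j+X^*B(t-t_j)$. If $\theta_Kk_j\le(1-\varepsilon)X^*/\rho$, comparison gives $G(t_j+s)\ge y_\varepsilon(s)$, and no further reduction occurs. Since $\theta_Kk_0\ge(1-\varepsilon)X^*/\rho$, we always have

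$$\theta_Kk\ge A:=(1-\varepsilon)^2X^*/\rho.$$

There are therefore at most $N=1+\varepsilon^{-1}\ln\rho$ reductions. The set $\mathcal B=\{t:Y(t)\le G_*+\eta\}$ lies in $\bigcup_j[t_j,t_j+T_d]$, so $|\mathcal B|\le(N+1)T_d$.

**Time above range.** Put $v=u/k\in[0,1]$, with $v=0$ for $t<0$. Define

$$\xi=\frac{K*v}{\theta_K},\qquad \Delta=\int_0^\infty B_K(s)\big(1-v(t-s)\big)\,ds,\qquad V=G-H+HA\Delta.$$

Then $0\le\xi\le1$, $X\ge A\xi$ and $\dot\Delta=\xi-v$.

From $u\le(1-\varepsilon)u^*v$ and $B_K\le B$ we get $q\ge X^*(\varepsilon T+(1-\varepsilon)\Delta)$. Hence

$$Y-H(1-q/\rho)\ge V-\eta+\varepsilon cT\ge V+\eta.$$

So $v=1$ whenever $V>0$ and $t\notin\mathcal B$.

With $\tilde G=\min\{G,H\}$,

$$\begin{aligned}
\dot V&\le D+E-SG+A\xi(H-G)-HAv\\
&\le D+E-(S+A)\tilde G+HA(1-v)\\
&\le D+\big[E-(S+X^*/\rho)\tilde G\big]+2\varepsilon c+c(1-v).
\end{aligned}$$

The bracket equals $-D^*$ when $G\ge H$. It is nonpositive outside $\mathcal B$ and never exceeds $E$. Also, $G>H$ implies $V>0$. Therefore

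$$\frac{d}{dt}V^+\le D-D^*\mathbf 1_{G>H}+2\varepsilon c+(E+c)\mathbf 1_{\mathcal B}.$$

Integration gives (9) with $C_\varepsilon=cT+(E+c)(N+1)T_d$.

#### Stage III: Law B

Write $\beta=\beta(L)$, $e_J=X^*-J$ and $e_X=X^*-\bar X$.

**Safety.** The pump runs only when $e_J>a\beta x$. By (6), both $J$ and $\bar X$ stay in $[0,X^*]$, which gives the first bound of (P1). Since $q=e_J/a+e_X/b$, (P2) holds with $G_0=0$.

Applying (6) to the reference shutoff gives $\chi'\chi=abW-(a+b)\chi$. Thus, for any input with $q\ge0$,

$$\frac{d}{dt}\big(\bar X-\chi(q)\big)=-(a+b+\chi')\big(\bar X-\chi(q)\big)+\chi'\bar\theta u.$$

Here $-a\le\chi'\le0$, and the difference starts at zero. It therefore stays nonpositive, also along shutoffs. This completes (P1), and Stage I gives safety.

**Time above range.** For $\bar u>u^*$, put $\mu=u^*/(\bar u-u^*)$ and

$$V=G-H+\frac H\rho\Big(\frac{e_X}{b}+\frac\mu a(e_J-\eta)^+\Big).$$

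Using $X\ge\bar X/\rho$, $\dot e_X=b(e_J-e_X)$ and $\tilde G=H(1-x)$, we obtain

$$\dot V\le D+E-S\tilde G-c+\frac H\rho\big[x(X^*-e_X)+\Pi\big],\qquad \Pi=e_J+\frac\mu a\frac{d}{dt}(e_J-\eta)^+.$$

There are three cases for $\Pi$:

- If $e_J>a\beta x+\eta$, then $u=\bar u$ and $\Pi\le e_J-X^*\le0$.
- If $e_J\le\eta$, then $\Pi\le\eta$.
- Otherwise $x>0$ and $\Pi\le a\beta x+\eta+\mu X^*$.

For $G\ge H$ we have $x=0$, so $\dot V\le D-D^*+2\varepsilon c$.

For $G<H$ and $V>0$ we have $x\le e_X/(\rho b)+\mu X^*/(\rho a)$. By the definition of $\alpha$,

$$x(X^*-e_X)+a\beta x\le\alpha(X^*-e_X)+\alpha e_X+O(\mu)=\alpha X^*+O(\mu),$$

with a constant independent of $\varepsilon$. Since $G\ge L$,

$$\dot V\le D+2\varepsilon c+E-SL-(1-\alpha)c+O(\mu).$$

By (FC1b), this is at most $D+2\varepsilon c$ once $\bar u$ is large. Integrating the derivative of $V^+$ gives (9).

For either law, dividing (9) by $t$, letting $t\to\infty$ and then $\varepsilon\to0$ completes (i).

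#### Stage IV: A bound for every safe controller

Fix a safe controller and apply it to $\underline K$ with any meal $D$. The same pair $(G,u)$ solves the closed loop for $\overline K$ with the meal $D+(\bar X-X)G\ge0$. That patient may stop eating at any time, and further insulin only lowers glucose. Hence

$$\text{for every }t_0,\text{ the shutoff at }t_0\text{ from }G(t_0)\text{ stays at or above }L. \tag{12}$$

Take $H'>H$, close enough to $H$ that $E\ge SH'$ if $E>SH$. Let $X'$ and $D'$ be the values of $X^*$ and $D^*$ with $H'$ in place of $H$. We claim that, if $D=0$ whenever $G>H'$, then

$$\int_{t_1}^{t_2}D\le(D')^+(t_2-t_1)+C' \tag{13}$$

for all $t_1<t_2$, with $C'$ independent of the meal.

**Case $E\le SH$.** Here $G\le H'$ at all times. If $\bar X$ ever exceeded $X'$, there would be a time with $\bar X>X'$ and $\dot{\bar X}>0$. At that time $J>\bar X>X'$. By (6), the shutoff action would dominate that of a steady action larger than $X'$, contradicting (12). So $\bar X\le X'$.

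The integrals $\int\bar X$ and $\int X$ differ from $\bar\theta\int u$ and $\underline\theta\int u$ by changes in insulin on board, each at most $\bar\theta\bar uT$. Thus

$$\int_{t_1}^{t_2}X\le\frac{X'}{\rho}(t_2-t_1)+2\bar\theta\bar uT.$$

Integrating $D\le\dot G-E+(S+X)H'$ gives (13).

**Case $E>SH$.** Now the kinetics are known, $X=\bar X/\rho$, and $0<\gamma<1$. Put $z=(\ln(G/H'))^+$. We first show that

$$\bar X\ge X'\quad\Longrightarrow\quad W\le X'T+z/\gamma. \tag{14}$$

Suppose (14) fails at some time, and follow the shutoff from there. By (6), $\bar X\ge X'$ until $W$ falls to $X'T$. During this period, whenever $y\ge H'$,

$$\frac{d}{dt}\ln y\le(1-\gamma)X^*-\bar X\le-\gamma\bar X=\gamma\dot W<0.$$

Hence $y<H'$ when $W=X'T$.

From that moment, compare with the steady shutoff from level $H'$ and action $X'$, using $w=X'T-W$ as the independent variable. Both trajectories satisfy

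$$\frac{d\bar X}{dw}=\frac{ab(X'T-w)}{\bar X}-(a+b),\qquad \frac{dy}{dw}=-y+\frac{E-Sy}{\bar X}.$$

The first equation is scalar, so our action remains at least that of the steady shutoff. The steady shutoff has $E-Sy\ge0$ until it reaches $L$, so its glucose is a supersolution of our second equation. Our glucose starts strictly lower and therefore falls below $L$. This contradicts (12) and proves (14).

Next put

$$\kappa=a+b,\qquad\lambda=E/H,\qquad\nu=\rho(\kappa-\lambda)/2,\qquad\delta=\bar X-X',\qquad\Lambda=(\delta-\nu z)^+.$$

By (FC2b), $0<\nu\le\rho\kappa/2$. By (6) and (14), $\dot\delta\le abz/\gamma-\kappa\delta$ whenever $\delta\ge0$. We verify that

$$D\le\frac{d}{dt}\min\{G,H'\}+(D')^+-\frac{H'}{\rho\kappa}\dot\Lambda. \tag{15}$$

Where $G\le H'$, we have $\dot\Lambda\le-\kappa\delta^+$ and $D\le\dot G+D'+H'\delta/\rho$. These give (15).

Where $G>H'$, we have $D=0$ and $-\dot z\le D'/H'+\delta/\rho+\lambda z$. If $\Lambda>0$, then $\delta>\nu z$, so

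$$\dot\Lambda\le\frac{\nu D'}{H'}+z\Big[\frac{ab}{\gamma}-\frac{\rho(\kappa-\lambda)^2}{4}\Big]\le\frac{\rho\kappa(D')^+}{H'}$$

by (FC2b). On $\{\Lambda=0\}$, $\dot\Lambda=0$ almost everywhere. Thus (15) holds in all cases. Since $0\le\Lambda\le\bar\theta\bar u$, integration gives (13).

#### Stage V: A worst-case meal

Choose $\varphi\in(0,1)$ with $\varphi(D^*)^+<m$, and then $H'$ so close to $H$ that $\varphi(D')^+<m$. Put $D_0=(S+\bar\theta\bar u)H'$ and choose a step $h_0>0$ with $(E+D_0)h_0<(H'-H)/2$.

Divide time into periods of length $\mathcal T$. During the first $\varphi\mathcal T$ of each period, inspect glucose every $h_0$ time units. If $G\le(H+H')/2$, feed the patient $\underline K$ at rate $D_0$ until the next inspection or the end of this phase. At all other times set $D=0$. Causality and uniqueness define one fixed meal, step by step.

While the patient is fed, $E\le\dot G\le E+D_0$ and $G<H'$, so (13) applies. While the patient is unfed and $G\le H'$, we have $\dot G\ge-D_0$. Therefore $G$ exceeds $H$ within time $H/E+h_0$ of the start of each phase, and stays above $H$ until the phase ends.

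By (13), the long-run mean meal rate is at most $\varphi(D')^++C'/\mathcal T$, which is below $m$ for large $\mathcal T$. The time in range is at most

$$1-\varphi+\frac{H/E+h_0}{\mathcal T}.$$

Let $\mathcal T\to\infty$ and then $\varphi\uparrow1-\Theta(m)$. This proves (ii). ∎

### 3.5 The Clinical Range and Subcutaneous Delivery

**Corollary 3.2.** Let Assumptions 1 and 2 hold, with $[L,H]=[70,180]$, $\rho\ge3$, $\bar u\ge u^*$ and $m>0$. Then $\mathrm{TIR}^*(m)\ge\Theta(m)$. Equality holds for a Bergman family if either $E\le SH$, or the kinetics are known and $4E\le(P_2+n)H$.

**Proof.** The lower bound is trivial if $D^*\le0$. Otherwise we verify (FC1a). Put

$$\ell=\max\{L,G_*\},\qquad R=H/\ell\in(1,18/7],\qquad\hat q=3(1-1/R)\le11/6.$$

Since $\ln R\le R-1\le\hat q$, it remains to show that $q_1:=Q(s_\ell)\le\hat q$.

Let $f=E-S\ell>0$. From $\ell\ge G_*$ we get $\chi(0)=X^*\ge3f/\ell$. From $\dot g(s_\ell)\le0$ we get $\chi(q_1)\ge f/\ell$. Concavity gives $\chi(tq_1)\ge(3-2t)f/\ell$ for $t\in[0,1]$. Then (11) gives $dg/dq\le-g+\ell/(3-2t)$ at $q=tq_1$. Integrating the derivative of $(g-\ell)e^q$ yields

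$$R-1\ge F(q_1),\qquad F(q)=q\int_0^1e^{qt}\,\frac{2-2t}{3-2t}\,dt.$$

The weight $(2-2t)/(3-2t)$ has mass $1-\frac12\ln3>0.45$. Its normalized mean is $(1-\frac34\ln3)/(1-\frac12\ln3)>0.39$. By Jensen's inequality, $F(q)\ge0.45\,q\,e^{0.39q}$.

The log-concave function $0.45(3-q)e^{0.39q}$ exceeds $1$ at $q=0$ and at $q=11/6$, hence also in between. Therefore

$$F(\hat q)\ge\frac{\hat q}{3-\hat q}=R-1\ge F(q_1).$$

Since $F$ is increasing, $q_1\le\hat q$.

Finally, $\rho\gamma\ge11/6>16/9$, so $2\sqrt{ab/(\rho\gamma)}\le\frac34(a+b)$. Thus $4E\le(a+b)H$ implies (FC2b). ∎

**Corollary 3.3.** Precede every patient of a Bergman family by a common delay and any finite chain of unit-gain first-order lags. The new family satisfies Assumption 1, so the guarantees for Law A apply under their stated conditions, with the new family's $D^*$. Its optimal TIR is at most that of the underlying Bergman family.

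**Proof.** The added stages convolve every kernel with one log-concave probability distribution. This preserves sensitivities, both orderings in Assumption 1, and log-concavity. A safe controller followed by these stages is a safe controller for the Bergman family, with the same glucose trajectories and pump bound. ∎

A sensor delay is included, since it is equivalent to a pump delay when the pump is off before the first reading.

**Remark 3.4.** The first case of Stage IV uses $E\le SH$ only to obtain $G\le H'$. So, for any Bergman family, a safe controller can keep $G\le H$ under all meals $0\le D\le\overline D$, where $\overline D>0$, only if $\overline D\le D^*$. This is a necessary condition for the tube problem of [1], among controllers that avoid hypoglycemia for every meal.

## 4. Numerical Illustration

The values below are rounded quadratures of (3). No proof depends on them.

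Take the range $[70,180]$, $E=1.4$ mg/dL/min and $S=0$, with the kinetics of [1]: $P_2=0.025$ and $n=5/54$ per minute. Then $X^*\approx0.049$ per minute, $\beta(L)\approx2.8$ and $\gamma\approx0.84$.

- (FC2b) holds for all $\rho\ge1$, because $\gamma(a+b-E/H)^2\approx0.0101$ exceeds $4ab\approx0.0093$.
- (FC1b) holds for $1\le\rho\le3$, because $\alpha\approx0.75/\rho$ and $(1-\alpha)c>2>E$.
- Corollary 3.2 covers $\rho\ge3$.

With a sufficiently large pump, the formula is therefore exact for every $\rho\ge1$, and $D^*\approx8.85/\rho-1.4$. The optimal TIR exceeds 70% exactly when $m<0.3D^*$. For a glucose distribution volume of 120 dL this gives:

| Sensitivity spread $\rho$ | $D^*$ (mg/dL/min) | Carbohydrate limit for 70% TIR (g/day) |
|---|---|---|
| 1 | 7.4 | 390 |
| 2 | 3.0 | 160 |
| 3 | 1.5 | 80 |
| 4 | 0.8 | 40 |
| 6.4 or more | negative | no positive TIR can be guaranteed |

For subcutaneous delivery, take the same $E$ and $S$ with three equal lags of 50 minutes. Then $X^*\approx0.028$, compared with $0.035$ for two such lags. By Corollaries 3.2 and 3.3, a positive TIR can be guaranteed for small $m$ at $\rho=3.5$, but for no $m>0$ once $\rho\ge4.6$.

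## 5. Discussion and Future Work

Stage IV explains why learning cannot remove the cost of patient independence. A sensitive patient who is eating can reproduce the entire record of a resistant patient. Data can therefore justify a smaller dose, as in Law A, but can never exclude the sensitive patient. Meal announcements or an independent measurement of sensitivity could break this ambiguity.

The value is a worst case over meal patterns. The meals of Stage V are long spells of slow intake, so ordinary schedules may give a higher TIR. The guarantee (9) holds for every schedule and every finite horizon, although $C_\varepsilon$ for Law A grows as $\varepsilon\to0$.

We have not determined the optimum when the feasibility conditions fail, or closed the gap in Corollary 3.3. Uncertain $E$ and $S$, drifting parameters and sampled measurements are not treated. Neither is the 13-state simulator used in [1], whose two glucose compartments fall outside (1).

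## 6. Conclusion

For Bergman families satisfying the feasibility and pump conditions of Theorem 3.1, the best time in range that a hypoglycemia-free controller can guarantee is $(1-m/D^*)^+$. The most sensitive patient fixes the sustainable insulin rate, and the least sensitive patient fixes how much carbohydrate that rate clears. Closed-form rules approach this value, and no deterministic causal controller exceeds it.
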